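# Tight Approximation Bounds for Period Assignment in Distributed Real-Time Systems with a Fixed Task Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a task graph design of a real-time system, the period of each producer must divide the periods of its consumers, and the output tasks have maximum periods. Ryu and Hong gave an algorithm that finds such periods with at most twice the optimal utilization on one processor. On a distributed platform with a fixed task allocation, the corresponding objective is the utilization of the busiest processor, and their bound still holds.

This paper determines when the bound can be improved, for integer periods and an arbitrary number of processors. If every task has its own processor, we give a polynomial time algorithm with performance ratio 3/2 and prove that every smaller constant is NP-hard to achieve. If a processor may hold two tasks, we prove that every constant below 2 is NP-hard to achieve. Thus, unless P = NP, the factor 2 is the best possible as soon as processors may be shared.

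## 1 Introduction

The sensing, control and actuation tasks of an embedded controller are often spread over many processors. To keep communicating tasks in phase, the designer makes the period of each consumer a multiple of the period of its producer. This couples the processors, since a period that relieves one of them may force a short period on another.

Gerber, Hong and Saksena [6] formulated period selection under these harmonicity constraints as an optimization problem, and Saksena and Hong [15] carried the methodology to distributed systems. Ryu and Hong [14] gave a polynomial time algorithm with performance ratio 2 for a single processor, and named distributed platforms as the next step. Their algorithm forces all periods into one divisibility chain, although the problem requires divisibility only along edges. It is natural to ask whether this restriction costs anything on a distributed platform, compared with the best guarantee of any efficient algorithm.

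Related problems were studied by Nasri and Fohler [11] and by Mohaqeqi et al. [10], who obtained both NP-hardness results and approximation algorithms. Those papers require every two periods to be harmonic, so they do not address this question. In lot sizing, Roundy [13] showed that powers of two with a freely chosen base lose only about 44% under a single capacity constraint. We know of no earlier ratio below 2, and no inapproximability bound, for the task graph problem on many processors.

In this paper, we find the exact approximation threshold for every limit $s$ on the number of tasks per processor. Periods are integers, the allocation is given, and the number of processors is part of the input.

| tasks per processor | achievable in polynomial time | NP-hard for every $\varepsilon>0$ |
|---|---|---|
| $s=1$ | $3/2$ (Theorem 2) | $3/2-\varepsilon$ (Theorem 3) |
| any $s\ge2$ | $2$ (algorithm of [14]) | $2-\varepsilon$ (Theorem 3) |

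Both lower bounds hold when all numerical data are bounded in terms of $\varepsilon$, and even when the algorithm may output real periods. Our algorithm uses only periods of the form $2^a3^b$. The lower bounds come from instances in which any better solution must either solve a satisfiability problem or use a third prime. We then show that using the third prime also solves that problem.

Section 2 specifies the problem. Section 3 presents the algorithm, and Section 4 analyzes it. Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Problem Formulation

A system is a directed acyclic graph on tasks $p_1,\dots,p_n$, together with an allocation of the tasks to processors. Task $p_i$ has a rational execution time $e_i>0$. A *tail task* is one without outgoing edges, and it has a positive integer maximum period $T_i^u$. For any other task, $T_i^u$ is the least maximum period of a tail task reachable from it. Numbers are written in binary.

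An *assignment* gives each task a positive integer period $T_i\le T_i^u$ such that $T_i\mid T_j$ for every edge $p_i\to p_j$. A *real assignment* may use positive real periods, with $T_j/T_i$ still an integer on every edge. We also use the following notation.

| notation | description |
|---|---|
| $T(p)$ | The period of task $p$. |
| $U$ | The maximum, over all processors, of $\sum e_i/T_i$ taken over the tasks of that processor. |
| $U_{opt}$ | The least value of $U$ over all assignments. |
| smooth number | An integer $2^a3^b$ with $a,b\ge0$. |

Under preemptive EDF with deadlines equal to periods, $U$ is the least common speed at which every processor is schedulable [9]. On one processor it is the objective of [14]. Our problem is the following.

> "Given a task graph, its maximum periods, and an allocation with at most $s$ tasks per processor, find an assignment that minimizes $U$."

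## 3 Period Assignment Algorithm

The algorithm of [14] gives every task a period $T_i\ge T_i^u/2$. So does rounding each $T_i^u$ down to a power of two. Either method therefore achieves $U\le2U_{opt}$ for every $s$. For $s=1$ we do better in two steps: we restrict the periods to smooth numbers, and we solve the restricted problem exactly.

### 3.1 Restriction to Smooth Periods

Theorem 1 shows that the restriction costs each task less than a factor 3/2.

**Theorem 1.** *There is a map $\varphi$ from the positive integers to the smooth numbers such that $\frac23x<\varphi(x)\le x$, and $\varphi(x)\mid\varphi(y)$ whenever $x\mid y$.*

*Proof.* Put $\omega(p)=\lfloor\log_2p\rfloor$ for each prime $p$, and extend $\omega$ by $\omega(xy)=\omega(x)+\omega(y)$. For a prime $p$,
$$2^{\omega(p)}\le p\le2^{\omega(p)+1}-1\le3^{\omega(p)}.$$
Hence $2^{\omega(x)}\le x\le3^{\omega(x)}$ for every $x$. The function $\mu(x)=\log_{3/2}(x/2^{\omega(x)})$ therefore satisfies $0\le\mu(x)\le\omega(x)$ and $\mu(xy)=\mu(x)+\mu(y)$. Define
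$$\varphi(x)=2^{\omega(x)}(3/2)^{\lfloor\mu(x)\rfloor}.$$
This is a smooth number in $(\frac23x,x]$.

If $y=xz$, then $\varphi(y)/\varphi(x)=2^{\omega(z)}(3/2)^j$, where $j$ is $\lfloor\mu(z)\rfloor$ or $\lceil\mu(z)\rceil$. In both cases $0\le j\le\omega(z)$, so the quotient is an integer. ∎

### 3.2 Optimal Assignment of Smooth Periods

Let $s=1$. To test whether smooth periods can achieve $U\le\rho$, we seek periods $T_i=2^{a_i}3^{b_i}$ in $[e_i/\rho,T_i^u]$ whose exponents do not decrease along edges. Each condition involves only two exponents, so we can use the 2-SAT encoding of two-variable constraints of Hochbaum et al. [7].

Let $M=\lfloor\log_2\max_iT_i^u\rfloor$. For $0\le a,b\le M+1$, introduce Boolean variables $\alpha_{i,a}$ and $\beta_{i,b}$, meaning $a_i\ge a$ and $b_i\ge b$. Those with second index $0$ are true, and those with second index $M+1$ are false. For $0\le a,b\le M$, impose the following clauses.

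- For every task: $\alpha_{i,a+1}\Rightarrow\alpha_{i,a}$ and $\beta_{i,b+1}\Rightarrow\beta_{i,b}$.
- For every edge $p_i\to p_j$: $\alpha_{i,a}\Rightarrow\alpha_{j,a}$ and $\beta_{i,b}\Rightarrow\beta_{j,b}$.
- If $2^a3^b>T_i^u$: $\neg\alpha_{i,a}\vee\neg\beta_{i,b}$.
- If $2^a3^b<e_i/\rho$: $\alpha_{i,a+1}\vee\beta_{i,b+1}$.

Call this formula $F(\rho)$. Its solutions correspond exactly to the smooth assignments with $U\le\rho$.

**Period Assignment Algorithm for $s=1$**

1. List the values $e_i/y$ for all tasks $p_i$ and all smooth $y\le T_i^u$.
2. Find the least listed $\rho$ for which $F(\rho)$ is satisfiable.
3. Output the periods $2^{a_i}3^{b_i}$ given by a solution of $F(\rho)$.

## 4 Algorithm Analysis

Theorem 2 gives the worst case performance of the algorithm.

**Theorem 2.** *If each processor holds one task, the algorithm runs in polynomial time, and its utilization satisfies $U_{alg}<\frac32U_{opt}$.*

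*Proof.* The list has at most $n(M+1)^2$ entries. Each $F(\rho)$ is a 2-SAT formula of polynomial size, and so can be solved in polynomial time [2]. The utilization of every smooth assignment is on the list. Hence the output is an optimal smooth assignment.

Apply $\varphi$ to every period of an optimal unrestricted assignment. By Theorem 1, the result is a smooth assignment in which each $e_i/T_i$ has grown by a factor less than 3/2. ∎

## 5 Performance Limits

We now prove that neither upper bound can be lowered unless P = NP.

**Theorem 3.** *Fix either $s=1$ and $1<c<3/2$, or $s=2$ and $1<c<2$. From a 3-CNF formula $\Phi$ one can construct in polynomial time a system with at most $s$ tasks per processor such that:*

*(a) if $\Phi$ is satisfiable, some integer assignment has $U\le1$;*

*(b) if $\Phi$ is unsatisfiable, every real assignment has $U>c$.*

*All execution times and maximum periods belong to a finite set depending only on $s$ and $c$.*

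An algorithm with ratio $c$ would distinguish (a) from (b). The proof occupies the rest of this section and uses two published results.

**Label Cover** [1, 12]. An instance consists of a bipartite vertex set, an alphabet $\Sigma$, and a nonempty list of constraints $(v,v',\pi)$. Here $v$ is a left vertex, $v'$ is a right vertex, and $\pi:\Sigma\to\Sigma$. A labeling $\ell$ of the vertices satisfies the constraint if $\pi(\ell(v))=\ell(v')$. For every $\delta>0$ there are a fixed finite $\Sigma$ and a polynomial time map from 3-CNF formulas to such instances with the following property. If the formula is satisfiable, some labeling satisfies all constraints. Otherwise no labeling satisfies more than a fraction $\delta$ of them.

**Simon's theorem** [16]. Let $f$ be a Boolean function of the subsets of $\Sigma$. A label $\sigma$ is *sensitive at $S$* if $f(S)\ne f(S\triangle\{\sigma\})$, and *relevant* if it is sensitive at some $S$. If at most $r$ labels are sensitive at each $S$, then at most $r4^r$ labels are relevant.

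Decoding Label Cover from functions with few relevant variables follows Austrin, Guruswami and Håstad [3]; see also [4]. The encoding of labels is the long code [5]. Assigning one objective to each pair of complementary literals is a known device in min-max optimization [8]. What we add is a way to enforce these structures through periods, at exactly the factors 3/2 and 2.

### 5.1 Construction

We first choose constants depending only on $s$ and $c$.

**(C1)** Choose smooth multiples of 8, $w_1<\dots<w_m$, with $w_m=2w_1$ and $w_{j+1}<(2/c)w_j$. They exist because the numbers $2^a3^b$ with $a,b\in\mathbb Z$ are dense in the positive reals, and denominators can be cleared. Choose an integer $d$ with $2^d\ge5w_m$, and put $D=6^d$. Every smooth number up to $5w_m$ divides $D$.

**(C2)** Put $\gamma=c$ if $s=1$, and $\gamma=4/3$ if $s=2$. Choose positive integers $k$ and $K$ such that

- no sequence $\lambda_0,\dots,\lambda_k$ in $[1,\gamma]$ has all quotients $\lambda_{t+1}/\lambda_t$ in $\{5/4,5/6\}$;
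- no sequence $\lambda_0,\dots,\lambda_K$ in $[1,c]$ has all such quotients in $\{3/2,3/4\}$.

To see that $k$ exists, take logarithms to base 3/2, modulo 1. The sequence becomes an orbit of the rotation by the irrational number $\log_{3/2}(5/4)$. Since $\gamma<3/2$, it avoids a fixed open arc. Every sufficiently long orbit meets that arc, whatever its starting point. For $K$, use base 2, the irrational number $\log_23$, and $c<2$.

**(C3)** Put $J=2m\cdot4^{2m}$ and $\delta=1/(3J)$. Let $\Sigma$ be the Label Cover alphabet for $\delta$, and put $H=4\cdot2^{|\Sigma|}$.

**(C4)** Choose an integer $N\ge dH$ with $N(N-1)>4(k+1)(N+1)K$.

Given $\Phi$, form its Label Cover instance for $\delta$.

A task *with range $[L,R]$* has execution time $L$ and a processor of its own. It also feeds a private tail task with maximum period $R$, execution time 1, and another processor of its own. These private tasks are the only tail tasks. In a real assignment with $U\le c$, a task $p$ with range $[L,R]$ satisfies
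$$L/c\le T(p)\le R.\tag{1}$$

The system has four parts.

**Anchors.** Let $X=\{2^a3^b5^t:0\le a,b\le N,\ 0\le t\le k\}$. For $x\in X$, create a task $A(x)$ with range $[x,x]$. Add $A(x)\to A(y)$ whenever $x\mid y$ and $x\ne y$.

**Bit tasks.** Let $0\le t<k$ and $0\le h\le H$, and write $x=D^h5^t$. For every vertex $v$ and every $S\subseteq\Sigma$, create a task $Y_{t,h}(v,S)$ with range $[x,5x]$ and edges
$$A(x)\to Y_{t,h}(v,S)\to A(5x).\tag{2}$$
If $h<H$, also add
$$Y_{t,h}(v,S)\to Y_{t,h+1}(v,S),\tag{3}$$
$$Y_{t,h}(v,\emptyset)\to A(Dx),\qquad A(5x)\to Y_{t,h+1}(v,\Sigma),\tag{4}$$
and, for every constraint $(v,v',\pi)$,
$$Y_{t,h}(v',S)\to Y_{t,h+1}(v,\pi^{-1}S),\qquad Y_{t,h}(v,\pi^{-1}S)\to Y_{t,h+1}(v',S).\tag{5}$$

**Ladders.** Let $0\le t<k$, $0\le h<H$ and $x=D^h5^t$. Create one ladder for every vertex $v$, every $S\subseteq\Sigma$, and every sequence of distinct labels $\sigma_1,\dots,\sigma_m$ lying all outside $S$ or all inside $S$. The ladder is *upward* in the first case and *downward* in the second.

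Put $S_j=S\triangle\{\sigma_j\}$. For $1\le j\le m$, the ladder has tasks $Z_j$ and $W_j$, both with range $[w_jx,5w_jx]$. Its edges are $Z_1\to\dots\to Z_m$ and
$$Y_{t,h}(v,S)\to Z_j\to Y_{t,h+1}(v,S),\qquad Y_{t,h}(v,S_j)\to W_j\to Y_{t,h+1}(v,S_j).\tag{6}$$
It also has *rungs*, which are $Z_j\to W_j$ in an upward ladder and $W_j\to Z_j$ in a downward one.

**Fences (only if $s=2$).** Create a fence $(x,q)$ for every $x\in X$ with $12x\in X$ and every $q\in\{2,4\}$. Put $R=\max\{q,3\}$ and $\bar e=(1-1/R)x$.

For each clause $C$ of $\Phi$, the fence has tasks $Q_{C,1}$ and $Q_{C,2}$ with range $[x,Rx]$. Each has an edge from $A(x)$ and an edge to $A(12x)$. Write $Q_{C,0}=A(qx)$ and $Q_{C,3}=A(3x)$.

A *position* $(C,j)$, with $j\in\{1,2,3\}$, holds the $j$th literal of $C$. For each pair of positions holding complementary literals, the fence has a new processor with two tasks of execution time $\bar e$, one for each position. A task of position $(C,j)$ has an edge from $A(x)$ and edges to $Q_{C,j-1}$ and $Q_{C,j}$. These are the only shared processors.

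The construction has polynomial size, and its numerical data do not depend on $\Phi$. To check acyclicity, ignore the private tails and give $A(x)$ rank $x$. Give the position tasks, bit tasks, ladder tasks and new $Q$ tasks with parameter $x$ the ranks $3x/2$, $2x$, $3x$ and $6x$, respectively. Every edge increases the rank, except for edges inside one ladder, and those form a tree.

### 5.2 Satisfiable Formulas

**Lemma 1.** *If $\Phi$ is satisfiable, some integer assignment has $U\le1$.*

*Proof.* We give each task with a range an integer period in that range, and give its private tail the same period. All unshared processors then have utilization at most 1.

Let $\ell$ satisfy all Label Cover constraints. Give $A(x)$ period $x$. Give $Y_{t,h}(v,S)$ period $D^h5^{t+1}$ if $\ell(v)\in S$, and $D^h5^t$ otherwise. This respects the anchor edges and (2)–(5).

Consider a ladder. Let $\eta=1$ if $\ell(v)\in S$, and $\eta=0$ otherwise. Let $i$ be the index with $\sigma_i=\ell(v)$, or $i=1$ if there is none. Let $z_j$ be the unique number of the form $5^\eta w_i2^r$, $r\in\mathbb Z$, that lies in

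- $[w_j,2w_j)$, if the ladder is upward;
- $(5w_j/2,5w_j]$, if it is downward.

Since $z_j\ge w_j\ge w_i/2$, we have $r\ge-3$. Thus $z_j/5^\eta$ is a smooth number no larger than $5w_m$, so it divides $D$. The $z_j$ are nondecreasing and differ by powers of two. Hence the periods $T(Z_j)=z_jx$ respect the path $Z_1\to\dots\to Z_m$ and the first half of (6).

If $\sigma_j\ne\ell(v)$, put $T(W_j)=z_jx$. This is valid because $S$ and $S_j$ agree on $\ell(v)$. If $\sigma_j=\ell(v)$, then $j=i$, and there are two cases.

- In an upward ladder, $z_j=w_j$ and $\ell(v)\in S_j$. Put $T(W_j)=5w_jx$.
- In a downward ladder, $z_j=5w_j$ and $\ell(v)\notin S_j$. Put $T(W_j)=w_jx$.

In both cases the rung and the second half of (6) are respected.

For the fences, fix a satisfying truth assignment, and choose a position $(C,j_C)$ with a true literal in each clause. Give $Q_{C,j}$ period $qx$ for $j<j_C$, and $3x$ for $j\ge j_C$. Give the tasks of position $(C,j)$ period $qx$, $x$ or $3x$ according as $j<j_C$, $j=j_C$ or $j>j_C$. All fence edges are respected. Two chosen literals are never complementary, so at most one task on a shared processor has period $x$. Since $\min\{q,3\}=R-1$, that processor has utilization at most
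$$\frac{\bar e}{x}+\frac{\bar e}{(R-1)x}=1.\qquad∎$$

### 5.3 Forcing a Third Prime

From now on, suppose that $\Phi$ is unsatisfiable and that a real assignment has $U\le c$. We derive a contradiction.

Write $\tau(x)=T(A(x))$ and $\lambda(x)=x/\tau(x)$. By (1), $1\le\lambda(x)\le c$. Every task $p$ is reachable from $A(1)$, so $T(p)/\tau(1)$ is a positive integer. The *type* of $p$ is the largest divisor of this integer that is coprime to 6. We use the following observation repeatedly.

> Along an edge, the type of the producer divides the type of the consumer. If the types differ, the periods differ by a factor of at least 5.

**Lemma 2.** *If $s=2$, every fence contains a zigzag*
$$Q_{C,0}\leftarrow P_1\to Q_{C,1}\leftarrow P_2\to Q_{C,2}\leftarrow P_3\to Q_{C,3}$$
*in which each $P_j$ is a position task and all seven periods lie in $(\bar e,Rx]$.*

*Proof.* Call a position *low* if all its tasks in this fence have period at most $\bar e$. This includes positions without tasks. Two low positions cannot hold complementary literals, since their shared processor would have utilization at least 2. If every clause had a low position, making all those literals true would satisfy $\Phi$.

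Hence some clause $C$ has no low position. Choose for each $j$ a task $P_j$ of position $(C,j)$ with $T(P_j)>\bar e$. Every $Q_{C,j}$ has period at most $Rx$, and periods do not decrease along edges. ∎

**Lemma 3.** *The type of $A(2^a3^b5^t)$ is a number $\kappa_t$ independent of $a$ and $b$.*

*Proof.* Since $\tau(2x)/\tau(x)\le2c<5$, the type is independent of $a$. If $s=1$, then also $\tau(3x)/\tau(x)\le3c<5$, and we are done.

If $s=2$, take $x=3^b5^t$ with $b<N$, and apply Lemma 2 to the fence $(x,2)$. The periods of the zigzag lie in $(2x/3,3x]$, so each of its edges has period ratio below $9/2$. Thus $A(3x)$ has the same type as $A(2x)$, and hence as $A(x)$. ∎

The next lemma is where the two thresholds arise.

**Lemma 4.** *For some $t<k$, the quotient $\kappa_{t+1}/\kappa_t$ is prime.*

*Proof.* Each such quotient is an integer coprime to 6 and at most $5c<10$. It is therefore 1, 5 or 7. Suppose that all of them equal 1. Then the period ratio on every edge between anchors is smooth.

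We claim that
$$\text{for all }0\le a,b\le N\text{ there is }t\le k\text{ with }\lambda(2^a3^b5^t)>\gamma.\tag{7}$$
Otherwise, for some $a$ and $b$, all these values lie in $[1,\gamma]$. Successive period ratios then lie in $[5/\gamma,5\gamma]\subset(10/3,15/2)$. Being smooth, they equal 4 or 6. Successive values of $\lambda$ thus have quotient $5/4$ or $5/6$, contrary to (C2).

If $s=1$, then $\gamma=c$, and (7) is already a contradiction. Let $s=2$, so that $\gamma=4/3$. A *step* is a pair $(y,2y)$ or $(y,3y)$ in $X$. Call it *irregular* if $\lambda$ differs at its two ends.

- A step $(y,2y)$ has period ratio in $(1,4)$. If it is irregular, the ratio is 3, and $\lambda$ is multiplied by $2/3$. Since $(3/2)^2>c$, at most one such step is irregular for each fixed $b$ and $t$.
- A step $(y,3y)$ has a smooth period ratio in $(3/2,6)$. If it is irregular, the ratio is 2 or 4, and $\lambda$ is multiplied by $3/2$ or $3/4$. By (C2), at most $K-1$ such steps are irregular for each fixed $a$ and $t$.

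So there are at most $(k+1)(N+1)K$ irregular steps.

For $0\le a\le N-2$ and $0\le b\le N-1$, define the *cell*
$$\{2^a3^b5^tg:\ g\mid12,\ 0\le t\le k\}.$$
There are $N(N-1)$ cells, and each step lies in at most four of them. By (C4), some cell contains no irregular step. Applying (7) to its $a$ and $b$ gives an $x$ with $12x\in X$ such that
$$\lambda(x)>4/3\qquad\text{and}\qquad\tau(gx)=g\,\tau(x)\ \text{ for all }g\mid12.$$

Choose $q=2$ if $\lambda(x)\ge3/2$, and $q=4$ otherwise. In the first case $R=3$ and $3/2\le\lambda(x)<2$. In the second, $R=4$ and $4/3<\lambda(x)<3/2$. In both cases,
$$\bar e=(1-1/R)\lambda(x)\tau(x)\ge\tau(x),\qquad Rx=R\lambda(x)\tau(x)<6\tau(x).$$

Consider the zigzag of Lemma 2 in the fence $(x,q)$. Each of its tasks lies on a directed path from $A(x)$ to $A(12x)$, so its period is $g\tau(x)$ for some $g\mid12$. The last two inequalities give $1<g<6$, that is, $g\in\{2,3,4\}$. The zigzag starts with $g=q$ and ends with $g=3$, and of any two consecutive values one divides the other. This is impossible, because 3 is neither a divisor nor a multiple of 2 or 4. ∎

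### 5.4 Recovering a Labeling

Fix $t$ as in Lemma 4. By (2) and Lemma 3, every $Y_{t,h}(v,S)$ has type $\kappa_t$ or $\kappa_{t+1}$. Put $f_{h,v}(S)=0$ in the first case and $f_{h,v}(S)=1$ in the second.

Call $v$ *stable at $h$* if $f_{h,v}=f_{h+1,v}$. By (3), each value $f_{h,v}(S)$ is nondecreasing in $h$, so it changes at most once. A vertex is therefore unstable at no more than $2^{|\Sigma|}=H/4$ of the indices $0\le h<H$. By averaging, there is an $h$ at which at least half of the constraints have both vertices stable. Fix this $h$, and write $x=D^h5^t$ and $f_v=f_{h,v}$.

**Lemma 5.** *If $v$ is stable, then $f_v$ has at least one and at most $J$ relevant labels.*

*Proof.* By (4), $f_v(\emptyset)=0$ and $f_v(\Sigma)=1$, so some label is relevant. By Simon's theorem, it now suffices to show that fewer than $2m$ labels are sensitive at any $S$.

Suppose otherwise. Then $m$ sensitive labels lie all outside $S$ or all inside $S$. Consider a ladder for these labels. By (6) and stability, $Z_j$ has the type of $Y_{t,h}(v,S)$, and $W_j$ has the type of $Y_{t,h}(v,S_j)$. These types differ, so every rung has period ratio at least 5.

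In an upward ladder, this gives $T(Z_j)\le T(W_j)/5\le w_jx$. In a downward ladder, it gives $T(Z_j)\ge5T(W_j)\ge5w_jx/c$. Put $y=x$ in the first case and $y=5x$ in the second. Together with (1), we obtain
$$w_jy/c\le T(Z_j)\le w_jy\qquad(1\le j\le m).$$
The integer $T(Z_{j+1})/T(Z_j)$ is thus at most $cw_{j+1}/w_j<2$, so all the $Z_j$ have the same period. But then
$$2w_1y/c\le T(Z_m)=T(Z_1)\le w_1y,$$
which contradicts $c<2$. ∎

*Proof of Theorem 3.* Part (a) is Lemma 1. For (b), we continue under the assumption made in Section 5.3. Give each stable vertex $v$ an independent, uniformly random relevant label of $f_v$. Label the other vertices arbitrarily.

Let $(v,v',\pi)$ be a constraint with both vertices stable. The edges (5) give $f_{v'}(S)=f_v(\pi^{-1}S)$ for all $S$. If $\sigma'$ is relevant for $f_{v'}$, then $f_v$ takes different values on two sets that differ only within $\pi^{-1}(\sigma')$. So some label in $\pi^{-1}(\sigma')$ is relevant for $f_v$. By Lemma 5, whichever label $v'$ receives, the constraint is satisfied with probability at least $1/J$.

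Hence some labeling satisfies a fraction at least $1/(2J)>\delta$ of all constraints. This contradicts the unsatisfiability of $\Phi$. ∎

The case $s=1$ also settles a question about period ranges that does not mention processors.

**Corollary 1.** *Suppose that each task also has a positive integer minimum period $T_i^l$, and that some assignment satisfies $T_i\ge T_i^l$ for all $i$. Then an assignment with $T_i>\frac23T_i^l$ for all $i$ can be found in polynomial time. Unless P = NP, the constant 2/3 cannot be increased.*

*Proof.* Put each task on its own processor with $e_i=T_i^l$. Then $U\le c$ means exactly that $T_i\ge T_i^l/c$ for all $i$. Apply Theorems 2 and 3, noting that the construction for $s=1$ has integer execution times. ∎

## 6 Conclusion

We have determined the approximability of integer period assignment on a distributed platform with a fixed allocation. Unless P = NP, the best constant ratio is 3/2 with one task per processor, and 2 with any larger limit. On shared processors, the single divisibility chain of [14] therefore gives up nothing in the worst case ratio.

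Our reductions use a number of processors that grows with the input, and the thresholds for a fixed number of processors are not determined here. We also leave open whether a ratio below 2 is possible when the designer may choose the allocation on identical processors.

## References

1. S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM* 45(3), 1998.
2. B. Aspvall, M. Plass, R. Tarjan. A linear-time algorithm for testing the truth of certain quantified Boolean formulas. *Inf. Process. Lett.* 8(3), 1979.
3. P. Austrin, V. Guruswami, J. Håstad. (2+ε)-Sat is NP-hard. *SIAM J. Comput.* 46(5), 2017.
4. L. Barto, J. Bulín, A. Krokhin, J. Opršal. Algebraic approach to promise constraint satisfaction. *J. ACM* 68(4), 2021.
5. M. Bellare, O. Goldreich, M. Sudan. Free bits, PCPs, and nonapproximability: towards tight results. *SIAM J. Comput.* 27(3), 1998.
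6. R. Gerber, S. Hong, M. Saksena. Guaranteeing real-time requirements with resource-based calibration of periodic processes. *IEEE Trans. Softw. Eng.* 21(7), 1995.
7. D. Hochbaum, N. Megiddo, J. Naor, A. Tamir. Tight bounds and 2-approximation algorithms for integer programs with two variables per inequality. *Math. Program.* 62, 1993.
8. A. Kasperski, P. Zieliński. On the approximability of minmax (regret) network optimization problems. *Inf. Process. Lett.* 109(5), 2009.
9. C. L. Liu, J. Layland. Scheduling algorithms for multiprogramming in a hard-real-time environment. *J. ACM* 20(1), 1973.
10. M. Mohaqeqi, M. Nasri, Y. Xu, A. Cervin, K.-E. Årzén. On the problem of finding optimal harmonic periods. *RTNS*, 2016.
11. M. Nasri, G. Fohler. An efficient method for assigning harmonic periods to hard real-time tasks with period ranges. *ECRTS*, 2015.
12. R. Raz. A parallel repetition theorem. *SIAM J. Comput.* 27(3), 1998.
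13. R. Roundy. Rounding off to powers of two in continuous relaxations of capacitated lot sizing problems. *Management Science* 35(12), 1989.
14. M. Ryu, S. Hong. A period assignment algorithm for real-time system design. *TACAS*, LNCS 1579, 1999.
15. M. Saksena, S. Hong. Resource conscious design of distributed real-time systems: an end-to-end approach. *ICECCS*, 1996.
16. H.-U. Simon. A tight Ω(log log n)-bound on the time for parallel RAM's to compute nondegenerated Boolean functions. *FCT*, LNCS 158, 1983.
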